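\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Byzantine-Robust Sparse Softmax Regression with Short Messages: Verified and Hidden Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much Byzantine error is removed when workers with little upload bandwidth must prove their messages. The model is $K$-class softmax regression with bounded $s$-sparse coefficients in dimension $d$ and a sub-Gaussian design. Up to logarithmic factors, there are at least $Kd^2s^4/\alpha^2$ workers with $n\geq Ks^2$ samples each. A small fraction $\alpha$, fixed in advance, is Byzantine. Each worker may upload $r$ messages, under a total budget between about $r$ and $d/s$ bits. If a Byzantine worker is bound to one data set, so that it can only answer truthfully or drop out, the minimax error is $\alpha K\sqrt{(1+s/r)/n}$ up to logarithmic factors. Without this binding it is $\alpha K\sqrt{s/n}$ for every $r$. Thus perfect verification needs about $s$ rounds to reach the unconstrained optimum $\alpha K/\sqrt n$. Against polynomial-size adversaries, with all problem sizes polynomial in $d$, collision-resistant hashing gives the verified rate. Adding private information retrieval gives the optimum, up to a logarithmic factor, with a constant number of messages and $d^{\varepsilon}$ bits per worker for any fixed $\varepsilon>0$.
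\end{abstract}

\section{Introduction}

A sparse softmax model has $K$ classes and $d$ features, of which only $s$ affect any one class. When the data are spread over many workers, the model is usually fitted by exchanging gradients \citep{JLY}. Gradients are dense even when the model is sparse, so each worker uploads about $Kd$ numbers per round. For a large population of small devices, much shorter messages are desirable.

Short messages are harder to check. A master that receives whole gradients can compare them in every direction. A master that receives a few numbers cannot tell whether the reports, taken together, come from any collection of data sets. A natural remedy is to have each worker commit to its data and prove that its answers are computed correctly. A Byzantine worker can then still choose false data, and it can still fall silent. We study how much harm these two remaining choices can do.

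Our starting point is the work of \citet{WSLL}. They combine a surrogate likelihood with the coordinate-wise aggregation of \citet{Yin}. With $n$ samples per worker and a Byzantine fraction $\alpha$, the contamination term in their bound is $\alpha K^{5/2}\sqrt{s\log(Kd)/n}$. They leave broader attacks and the dependence on $K$ open. Multivariate methods remove dimension factors such as $\sqrt s$ in related problems \citep{BDLS,Zhu}, but they read whole vectors. Compressed Byzantine-robust optimization has been analyzed for particular algorithms \citep{Rammal}, as has the gap between Byzantine failures and data poisoning \citep{Boudou}.

The closest lower bounds concern non-interactive protocols for discrete distributions. \citet{ASZ} show that a bit constraint amplifies manipulation. \citet{CSU} show the same for local privacy, and they point to software attestation and cryptography as remedies. Cryptographic checks on clients appear in \citet{AJL} and \citet{EIFFeL}. That a party can bias an outcome merely by stopping is classical in coin flipping, where the optimal bias after $r$ rounds has order $1/r$ \citep{Cleve,MNS}. We know of no earlier minimax rate for high-dimensional estimation from verified, bit-constrained workers that may stop.

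We prove three results. \emph{First}, we give a polynomial-time protocol whose error against verified workers decreases with the number $r$ of messages per worker. \emph{Second}, we prove a matching lower bound for all interactive protocols. In the attack no worker ever gives a false answer, and yet the whole transcript, including the dropouts, is almost uninformative. \emph{Third}, we show that hiding the queries removes the need for many rounds when the adversary is computationally bounded. The table lists the resulting Frobenius errors without logarithmic factors.

\begin{center}
\begin{tabular}{lll}
\toprule
Byzantine workers & Messages per worker & Minimax error\\
\midrule
Unrestricted & $r$ & $\alpha K\sqrt{s/n}$\\
Verified, may drop out & $r$ & $\alpha K\sqrt{(1+s/r)/n}$\\
Polynomial size (Assumption~\ref{asC}) & $O(1)$ & $\alpha K/\sqrt n$\\
\bottomrule
\end{tabular}
\end{center}

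The upper bounds require many workers, $n\gtrsim Ks^2$ and small $\alpha$ (Assumption~\ref{asB}). The first two rows hold for budgets between about $r$ and $d/s$ bits per worker. The first row is a by-product of our argument and serves as a baseline.

Section~\ref{secSetup} defines the protocols and adversaries. Section~\ref{secMain} gives the algorithm and the theorems, and Section~\ref{secDisc} discusses their limits. The Appendix contains the proofs.

\subsection*{Notations}
We write $[m]=\{1,\dots,m\}$ and $L=\log(eKdmn)$. The norms $\|\cdot\|_F$, $\|\cdot\|_{1,1}$ and $\|\cdot\|_{\max}$ are the entrywise $\ell_2$, $\ell_1$ and $\ell_\infty$ norms of a matrix. For a vector $u$, $\|u\|_{(k)}$ is the largest Euclidean norm of a subvector with at most $k$ entries. The constants $c,C>0$ may change from line to line and depend only on the constant $\kappa$ in Assumption~\ref{asA}. For a law $P$ we write $P[f]=\int f\,dP$ and $\operatorname{Ent}_P(f)=P[f\log f]-P[f]\log P[f]$. The $\beta$-trimmed mean of a list discards its largest and smallest $\beta$ fractions and averages the rest.

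\section{Problem Setup}\label{secSetup}

A trusted master and $m$ workers each hold $n$ independent observations from the model
$$
\mathbb P(y=k\mid x)=p_k(x):=\frac{\exp\langle\theta_k^\star,x\rangle}{\sum_{j=1}^K\exp\langle\theta_j^\star,x\rangle},\qquad k\in[K],\quad \theta_K^\star=0,
$$
where $K\geq2$. The target is $\Theta^\star=(\theta_1^\star,\dots,\theta_{K-1}^\star)\in\R^{d\times(K-1)}$.

\begin{definition}
In a $(b,r)$-protocol, the master repeatedly selects a worker and sends it a query. A query is a function from the worker's data set and private coins to bit strings of a stated length. Workers and queries are chosen adaptively, using the master's sample, its coins and all earlier answers. Each worker gives at most $r$ answers and at most $b$ bits in total, where $1\leq r\leq b$. The master's messages are not charged.
\end{definition}

A set of at most $\alpha m$ workers is Byzantine. It is chosen in advance, independently of the samples and the master's coins. The adversary knows the data distribution and the master's sample, and sees every message. It learns about honest workers' samples and the master's coins only through messages.

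\begin{definition}
An \emph{unrestricted} adversary chooses the Byzantine answers freely. A \emph{verified} adversary assigns an arbitrary data set and coins to each Byzantine worker before that worker sees its first query. After seeing a query, the worker either gives the correct answer for that data set or drops out for good. Both adversaries are computationally unbounded.
\end{definition}

The verified model describes a perfect proof system that costs no communication. Let $\mathcal R_{\rm unr}(b,r)$ and $\mathcal R_{\rm ver}(b,r)$ be the minimax errors in the two models. Each is the infimum of the numbers $e$ such that some $(b,r)$-protocol has $\mathbb P(\|\widehat\Theta-\Theta^\star\|_F\leq e)\geq0.9$ for every adversary of that type and every distribution satisfying Assumption~\ref{asA} below. Protocols may depend on $\alpha$, $s$ and $\kappa$.

\section{Main Results}\label{secMain}

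\subsection{Softmax Regression with Verified Workers}

\begin{assumption}\label{asA}
For a constant $\kappa\geq1$:
\begin{itemize}
\item[(A1)] $\E e^{\langle u,x\rangle}\leq e^{\kappa\|u\|_2^2}$ for all $u\in\R^d$, and $\E xx^\top\succeq\kappa^{-1}I$.
\item[(A2)] $\|\theta_k^\star\|_0\leq s$ and $\|\theta_k^\star\|_2\leq\kappa$ for every $k$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{asB}
For a sufficiently large constant $C_0=C_0(\kappa)$,
$$
0<\alpha\leq1/C_0,\qquad n\geq C_0K(s^2+L),\qquad m\geq C_0Kd^2s^4L^4/\alpha^2.
$$
\end{assumption}

Under Assumption~\ref{asB}, sampling error is smaller than the error caused by contamination.

Following \citet{BG}, we compare each class with the reference class. Let $\sigma(t)=1/(1+e^{-t})$. For a class $k<K$ and a vector $\theta$, define the score
$$
\psi=K\,\mathbf 1\{y\in\{k,K\}\}\bigl(\sigma(\langle\theta,x\rangle)-\mathbf 1\{y=k\}\bigr)x.
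$$
A worker's gradient $g$ is the average of its $n$ scores. Put $\gamma=\E g$ and $\Sigma=\operatorname{Cov}(g)$.

The central subroutine is Algorithm~\ref{alAudit}. It estimates a long list of statistics while asking each worker for only $r$ of them. A worker can drop out only once, so the average dropout rate per query is $O(\alpha/r)$. The master asks more often for the statistics that provoke dropouts, which forces this rate to hold for \emph{every} statistic. All estimates are then within $O(\alpha/r)$, plus sampling error, of their values under a single contaminated distribution (Lemma~\ref{lemAudit}).

\begin{algorithm}[ht]
\caption{Audit}\label{alAudit}
\KwIn{A set $\mathcal Z$ containing each worker's vector $z_\ell$; statistics $\phi_1,\dots,\phi_J:\mathcal Z\to[-1,1]$ with $J\geq\max\{r,2\}$; an accuracy $\epsilon\leq\alpha$.}
Set $T=\lceil r\log J\rceil$ and $M=\lceil CLJ/(r\epsilon^2)\rceil$\;
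\For{$t=1,\dots,T$}{
Let $w^t$ be the probability vector with $w^t_j\propto\exp(\sum_{t'<t}\beta_j^{t'}/(3\alpha))$, and set $p^t_j=(w^t_j+1/J)/2$\;
Take $M$ unused workers. Ask worker $\ell$ for $\phi_{j_{\ell u}}(z_\ell)$, $u=1,\dots,r$, one at a time, with independent indices $j_{\ell u}\sim p^t$\;
Let $I_{\ell u}$ indicate that it answered its first $u$ queries, with $I_{\ell0}=1$, and let $\xi_{\ell uj}=\mathbf 1\{j_{\ell u}=j\}/p^t_j$\;
Let $W^t$, $Y_j^t$ and $\beta_j^t$ be the averages, over the $Mr$ pairs $(\ell,u)$, of $I_{\ell,u-1}$, $I_{\ell u}\xi_{\ell uj}\phi_j(z_\ell)$ and $(I_{\ell,u-1}-I_{\ell u})\xi_{\ell uj}$\;
}
\KwOut{$\widehat\mu_j=\sum_tY_j^t/\sum_tW^t$, truncated to $[-1,1]$.}
\end{algorithm}

Algorithm~\ref{alMain} audits the first and second moments of the gradients. It looks for excess variance in sparse directions through the convex set
$$
\mathcal A=\{A\succeq0:\ \operatorname{tr}A\leq1,\ \|A\|_{1,1}\leq3s'\},\qquad s'=\lceil Cs\rceil,
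$$
as in \citet{BDLS}. Our use of an online learner is related to the regret-based view of robust estimation \citep{HLZ}. The outer loop is iterative hard thresholding \citep{JTK}. We set $B=C\sqrt{KL/n}$. The constant $h_1$ and the deterministic radii $\rho_t$ are specified in the Appendix.

\begin{algorithm}[ht]
\caption{Sparse softmax regression from short messages}\label{alMain}
Order the workers at random, and always take unused workers in this order\;
\For{$k=1,\dots,K-1$}{
Set $\theta=0$\;
\For{$t=0,\dots,\lceil CL\rceil$}{
Estimate each entry of $\gamma$ and $\Sigma$ by the $2\alpha$-trimmed mean of local estimates from $\lceil CL/\alpha^2\rceil$ unused workers. Call the results $\widetilde\gamma$ and $\widetilde\Sigma$\;
\For{$h=1,\dots,H=\lceil s^2L\rceil$}{
An online learner chooses $A_h\in\mathcal A$. Set $\mathcal Z_h=\{z:\|z-\widetilde\gamma\|_\infty\leq2B,\ z^\top A_hz\leq(B+\rho_t)^2\}$\;
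Run Audit on the gradients with $\epsilon=\alpha/s$. The statistics are the entries of $(z-\widetilde\gamma)/(2B)$ and their pairwise products. A worker whose gradient is outside $\mathcal Z_h$ reports this and counts as a dropout\;
Form the plug-in mean $\widehat\gamma_h$ and covariance $\widehat\Sigma_h$. Give the learner the gain matrix $G_h=\widehat\Sigma_h-\widetilde\Sigma$\;
}
Set $\widehat\gamma=H^{-1}\sum_h\widehat\gamma_h$. Keep the $s'$ entries of $\theta-\widehat\gamma/h_1$ of largest magnitude, project onto the ball of radius $\kappa$, and call the result $\theta$\;
}
Set $\widehat\theta_k=\theta$\;
}
\KwOut{$\widehat\Theta=(\widehat\theta_1,\dots,\widehat\theta_{K-1})$.}
\end{algorithm}

\begin{theorem}\label{thUpper}
Let Assumptions~\ref{asA} and~\ref{asB} hold and let $r\geq1$. Algorithm~\ref{alMain}, with $\min\{r,s\}$ queries per audited worker, is a polynomial-time $(CrL,r)$-protocol. Against every verified adversary, with probability at least $0.99$,
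\begin{equation}\label{eqUpper}
\|\widehat\Theta-\Theta^\star\|_F\leq C\alpha K\sqrt{\frac Ln\Bigl(1+\frac sr\Bigr)}.
\end{equation}
Omitting the audits and using $\widehat\gamma=\widetilde\gamma$ gives a $(CL,1)$-protocol. With the same probability, its error is at most $C\alpha K\sqrt{sL/n}$ against every unrestricted adversary.
\end{theorem}

\subsubsection{Lower bounds}

\begin{theorem}\label{thLower}
Let $d\geq2s$, $n\geq CK(s+L)$ and $0<\alpha<1/2$. For every $m\geq1$ and all $1\leq r\leq b$,
\begin{align*}
\mathcal R_{\rm ver}(b,r)&\geq\frac{c\,\alpha K}{\sqrt n}\left(1+\frac1{L^2}\sqrt{\frac{\min\{s,d/b\}}r}\right),\\
\mathcal R_{\rm unr}(b,r)&\geq\frac{c\,\alpha K}{\sqrt n}\left(1+\frac1{L^2}\sqrt{\min\{s,d/b\}}\right).
\end{align*}
The term $c\alpha K/\sqrt n$ holds without any communication limit, even if Byzantine workers only replace their data and then follow the protocol.
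\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions~\ref{asA} and~\ref{asB}, if $CrL\leq b\leq d/s$, then up to a factor $CL^{5/2}$,
$$
\mathcal R_{\rm ver}(b,r)\ \text{ equals }\ \alpha K\sqrt{\frac{1+s/r}n},\qquad
\mathcal R_{\rm unr}(b,r)\ \text{ equals }\ \alpha K\sqrt{\frac sn}.
$$
\end{corollary}

\begin{remark}
In this range, neither verification with polylogarithmically many rounds nor interaction without verification improves the error by more than logarithmic factors. Together they remove the factor $\sqrt s$, using $s$ rounds and $O(sL)$ bits per worker. Without verification, Theorem~\ref{thLower} shows that the same accuracy needs about $d$ bits per worker once $s$ exceeds a power of $L$. The number of workers enters the lower bounds only through $L$.
\end{remark}

\subsection{Computationally Bounded Adversaries}

We now drop the ideal proof system. Byzantine workers may send anything, and all proofs count toward the upload. In exchange, the adversary is a circuit of size polynomial in a security parameter $\lambda$, with arbitrary advice.

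\begin{assumption}\label{asC}
The following exist and are secure against polynomial-size circuits.
\begin{itemize}
\item[(C1)] A family of collision-resistant hash functions.
\item[(C2)] A two-message single-server private information retrieval (PIR) scheme with a deterministic answering algorithm and negligible decoding error. Its communication is polynomial in $\lambda$, the entry length and the logarithm of the database size. Queries for any two indices are computationally indistinguishable.
\end{itemize}
\end{assumption}

Condition (C2) follows from the learning with errors assumption \citep{BV}, and it implies (C1) \citep{IKO}.

\begin{theorem}\label{thCrypto}
Let Assumptions~\ref{asA} and~\ref{asB} hold, and let $K,d,m,n$ be bounded by a polynomial in $\lambda$. There is a constant $c_\star$, depending only on the cryptographic primitives, for which the following hold. In each case the protocol runs in polynomial time, and the bound holds with probability at least $0.9$ against every polynomial-size adversary for all large $\lambda$.
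\begin{itemize}
\item[(i)] Under (C1), there is a protocol with $O(r)$ messages and $r\lambda^{c_\star}$ bits per worker that satisfies~\eqref{eqUpper}.
\item[(ii)] Under (C1) and (C2), there is a protocol with $O(1)$ messages and $\lambda^{c_\star}$ bits per worker that satisfies
$$
\|\widehat\Theta-\Theta^\star\|_F\leq C\alpha K\sqrt{L/n}.
$$
\end{itemize}
\end{theorem}

\begin{remark}
Suppose $K,m,n$ are polynomial in $d$, fix $\varepsilon\in(0,1)$, and take $\lambda=d^{\varepsilon/c_\star}$. Part (ii) then uses $d^\varepsilon$ bits per worker. Its error is optimal up to $C\sqrt L$, because the false data behind the last sentence of Theorem~\ref{thLower} can be supplied as advice. If $s\leq d^{1-\varepsilon}$, an unbounded adversary forces error $c\alpha KL^{-2}\sqrt{s/n}$ on every protocol with this budget. A computational limit on the adversary therefore changes the statistical rate by a factor of about $\sqrt s$.
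\end{remark}

\section{Discussion}\label{secDisc}

With short messages, the factor $\sqrt s$ in the contamination term comes from the adversary's ability to react to the query. Verification leaves one reaction available, namely silence. Its effect on the squared error decays only as $1/r$. Once the query is hidden, an efficient adversary cannot react at all, and the error falls to the level caused by false data alone.

Compared with \citet{WSLL}, the contamination term in Theorem~\ref{thCrypto}(ii) has no factor $\sqrt s$ and has the optimal factor $K$ in place of $K^{5/2}$. The upload per worker is sublinear in $d$. The price is a large number of workers and many sequential steps at the master. The saving concerns each worker's upload, and we claim none in total or downlink traffic. Total communication that grows with $d$ is already needed for sparse mean estimation without attacks \citep{BGMNW}, but we do not know whether the factor $d^2s^4$ in Assumption~\ref{asB} is necessary. We report no numerical experiments.

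Several questions remain. Our bounds for verified workers need not match when $b>d/s$. The upper bounds do not cover corruptions chosen during the run. Finally, the dropout attack is not efficient in general, so we have not shown that PIR is necessary for Theorem~\ref{thCrypto}(ii).

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thUpper}}

\begin{proof}
We may assume $r\leq s$. An audit has $J=d+d^2$ and uses at most $Cd^2s^2L^2/\alpha^2$ workers. There are at most $CKs^2L^2$ audits, so Assumption~\ref{asB} supplies enough workers. Every pilot group and audit batch has a deterministic size of at least $CL/\alpha^2$. By Hoeffding's inequality for sampling without replacement, all of them have Byzantine fraction at most $2\alpha$, except with probability $e^{-10L}$. Condition on such an ordering. The samples of unused honest workers are independent of the past.

Each step below fails with conditional probability at most $e^{-10L}$, and there are $O(m)$ steps. The exponent can be increased by enlarging constants. We round numbers to $O(L)$ bits and solve convex programs to that precision. We also condition honest gradients on events of probability at least $1-e^{-C'L}$, with $C'$ as large as we wish. By Cauchy--Schwarz this changes their first two moments by at most $e^{-C'L/3}$. Since $m\geq\alpha^{-2}$, all these errors are far below the accuracies used, and we suppress them.

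Fix a class and an iteration, and suppose that $\|\gamma\|_2\leq\rho:=\rho_t$.

\medskip\noindent\textbf{Step 1: Pilot estimates.}
Suppose all honest values in a group lie within $w$ of their common mean. Record missing answers as zero. The values that survive trimming also lie within $w$ of the mean, and their list differs from the honest list in an $O(\alpha)$ fraction of entries. By Hoeffding's inequality the honest average has error at most $\alpha w$. The trimmed mean thus has error at most $C\alpha w$. With the local estimates of Lemma~\ref{lemScore},
\begin{equation}\label{eqPilot}
\|\widetilde\gamma-\gamma\|_\infty\leq C\alpha B\leq B,\qquad\|\widetilde\Sigma-\Sigma\|_{\max}\leq C\alpha B^2/s.
\end{equation}

\noindent\textbf{Step 2: One audit.}
By Lemma~\ref{lemScore} and~\eqref{eqPilot}, the honest gradients lie in $\mathcal Z_h$. So does $\gamma$, and in the analysis we assign the vector $\gamma$ to any Byzantine worker whose gradient is outside $\mathcal Z_h$. Such a worker drops out at its first query. Every $z\in\mathcal Z_h$ satisfies
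\begin{equation}\label{eqSet}
\|z-\gamma\|_\infty\leq3B,\qquad(z-\gamma)^\top A_h(z-\gamma)\leq(B+2\rho)^2.
\end{equation}
Let $P$ be the law of an honest gradient. Lemma~\ref{lemAudit} gives a mixture $(1-\alpha_h)P+\alpha_hQ_h$, with $\alpha_h\leq2\alpha$ and $Q_h$ supported on $\mathcal Z_h$. Write $\gamma+\Delta_h$ for its mean and $\Sigma_h$ for its covariance, and put $\bar\epsilon=\alpha/r+\alpha/s$. The lemma and~\eqref{eqPilot} give
\begin{equation}\label{eqObs}
\|\widehat\gamma_h-\gamma-\Delta_h\|_\infty\leq CB\bar\epsilon,\qquad\|G_h-(\Sigma_h-\Sigma)\|_{\max}\leq CB^2\bar\epsilon.
\end{equation}
Let $N_h=\alpha_hQ_h[(z-\gamma)(z-\gamma)^\top]$. Then
$$
\Sigma_h-\Sigma=N_h-\Delta_h\Delta_h^\top-\alpha_h\Sigma,\qquad\Delta_h\Delta_h^\top\preceq\alpha_hN_h,
$$
where the inequality is Jensen's. Using $\Sigma\preceq B^2I$, \eqref{eqSet} and~\eqref{eqObs}, we obtain, for every unit vector $v$,
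\begin{gather}
\langle v,\Delta_h\rangle^2\leq4\alpha\bigl(v^\top(\Sigma_h-\Sigma)v+2\alpha B^2\bigr),\label{eqBias}\\
\langle A_h,G_h\rangle\leq2\alpha(B+2\rho)^2+CsB^2\bar\epsilon,\qquad\|G_h\|_{\max}\leq C\alpha B^2.\label{eqGain}
\end{gather}

\noindent\textbf{Step 3: Averaging the audits.}
We use the following standard regret bound \citep{SS}. On a convex subset of the $\ell_1$ ball of radius $R$ in $\R^N$, consider $H$ linear gains of $\ell_\infty$ norm at most $G$. Follow-the-regularized-leader with a squared $\ell_p$ norm, $p-1\asymp1/\log(eN)$, has regret $O(RG\sqrt{H\log(eN)})$. With this learner and $H\geq s^2L$, \eqref{eqGain} gives
$$
\max_{A\in\mathcal A}\frac1H\sum_h\langle A,G_h\rangle\leq\frac1H\sum_h\langle A_h,G_h\rangle+C\alpha B^2\leq C\alpha\bigl(\rho^2+B^2(1+s/r)\bigr).
$$
If $v$ is a $3s'$-sparse unit vector, then $vv^\top\in\mathcal A$. Averaging~\eqref{eqBias} and using~\eqref{eqObs} shows that $H^{-1}\sum_h\langle v,\Delta_h\rangle^2\leq C\alpha^2(\rho^2+B^2(1+s/r))$. Jensen's inequality and the first part of~\eqref{eqObs} now give
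\begin{equation}\label{eqGrad}
\|\widehat\gamma-\gamma\|_{(3s')}\leq C\alpha\bigl(\rho+B\sqrt{1+s/r}\bigr).
\end{equation}

\noindent\textbf{Step 4: Iteration.}
Let $u=\theta-\widehat\gamma/h_1$, let $U$ be the set of retained coordinates, and let $S=\operatorname{supp}(\theta_k^\star)$. Every entry of $u$ on $S\setminus U$ is at most as large as every entry on $U\setminus S$. Hence
$\|u_{S\setminus U}\|_2^2\leq\frac s{s'-s}\|(u-\theta_k^\star)_{U\setminus S}\|_2^2$.
This is trivial when $s'\geq d$. Put $I=U\cup S\cup\operatorname{supp}(\theta)$. Projection onto the ball does not increase the error, so the next iterate $\theta^+$ satisfies
\begin{align*}
\|\theta^+-\theta_k^\star\|_2&\leq\Bigl(1+\sqrt{\tfrac s{s'-s}}\Bigr)\|(u-\theta_k^\star)_I\|_2\\
&\leq\Bigl(1+\sqrt{\tfrac s{s'-s}}\Bigr)\Bigl(\bigl(1-\tfrac{h_0}{h_1}\bigr)\|\theta-\theta_k^\star\|_2+\tfrac1{h_1}\|\widehat\gamma-\gamma\|_{(3s')}\Bigr),
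\end{align*}
by Lemma~\ref{lemScore}(a). Choose $s'/s$ so that the coefficient of $\|\theta-\theta_k^\star\|_2$ is at most $1-2c_1$ for a constant $c_1>0$. Define
$$
e_0=\kappa,\qquad e_{t+1}=(1-c_1)e_t+C\alpha B\sqrt{1+s/r},\qquad\rho_t=h_1e_t.
$$
If $\|\theta-\theta_k^\star\|_2\leq e_t$, then $\|\gamma\|_2\leq\rho_t$. Since $\alpha\leq1/C_0$, \eqref{eqGrad} then gives $\|\theta^+-\theta_k^\star\|_2\leq e_{t+1}$. After $CL$ iterations the error is at most $C\alpha B\sqrt{1+s/r}$. Summing squares over the classes proves~\eqref{eqUpper}.

Step 1 does not use verification, and it gives $\|\widetilde\gamma-\gamma\|_{(3s')}\leq C\alpha B\sqrt s$. Using this in place of~\eqref{eqGrad} proves the last claim.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}[Scores]\label{lemScore}
Let Assumption~\ref{asA} hold and let $\|\theta\|_2\leq\kappa$.
\begin{itemize}
\item[(a)] The map $\theta\mapsto\gamma$ vanishes at $\theta_k^\star$. Its Jacobian is symmetric, with eigenvalues in $[h_0,h_1]$ for positive constants depending only on $\kappa$.
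\item[(b)] Let $n\geq K(s^2+L)$ and fix $A\in\mathcal A$. Then $\Sigma\preceq B^2I$, and each worker can compute an unbiased estimate $V$ of $\Sigma$ such that
$$
\|g-\gamma\|_\infty\leq B/2,\qquad(g-\gamma)^\top A(g-\gamma)\leq B^2/4,\qquad\|V-\Sigma\|_{\max}\leq B^2/s
$$
with probability at least $1-e^{-C'L}$. Here $C'$ is arbitrary if the constant in $B$ is large enough.
\end{itemize}
\end{lemma}

\begin{lemma}[Reduction to one contaminated law]\label{lemAudit}
In Algorithm~\ref{alAudit}, let $\alpha\leq1/4$ and $\log J\leq2L$. Suppose the honest vectors are i.i.d.\ from a law $P$ on $\mathcal Z$, and each batch has at most $2\alpha M$ Byzantine workers. Suppose each Byzantine worker is bound to a point of $\mathcal Z$ before its first index is drawn. With probability at least $1-e^{-10L}$, there are $\alpha'\leq2\alpha$ and a law $Q$ on $\mathcal Z$ such that
$$
\max_j\bigl|\widehat\mu_j-(1-\alpha')P[\phi_j]-\alpha'Q[\phi_j]\bigr|\leq22\alpha/r+3\epsilon.
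$$
\end{lemma}

The next lemma is a form of the global hypercontractive inequality of \citet{KLLM}. We include a proof because we need a complex noise parameter. For independent, finitely supported $\omega_1,\dots,\omega_s$, let $\E_S$ denote expectation over the coordinates in $S$. Put $\partial_i=\mathrm{Id}-\E_i$, $\partial_S=\prod_{i\in S}\partial_i$ and $T_\rho=\prod_i(\E_i+\rho\partial_i)$.

\begin{lemma}[Hypercontractivity]\label{lemHyper}
Let $f(\omega)$ take values in a complex Hilbert space. For $q\geq4$ and complex $\rho$ with $|\rho|\leq1/(2q)$,
$$
\E\|T_\rho f\|^q\leq\sum_{S\subseteq[s]}\E_S\bigl(\E_{S^c}\|\partial_Sf\|^2\bigr)^{q/2}.
$$
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lemScore}}
\begin{proof}
Since $p_k/(p_k+p_K)=\sigma(\langle\theta_k^\star,x\rangle)$, we have $\gamma=0$ at $\theta_k^\star$. The Jacobian is $\E[wxx^\top]$ with $w=K(p_k+p_K)\sigma'(\langle\theta,x\rangle)$. Let $\bar\theta=K^{-1}\sum_j\theta_j^\star$. Jensen's inequality and the bound $\sigma'(t)\geq e^{-|t|}/4$ give
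$$
Kp_j\leq e^{\langle\theta_j^\star-\bar\theta,x\rangle},\qquad\frac1w\leq4e^{|\langle\theta,x\rangle|}\frac1K\sum_je^{\langle\theta_j^\star,x\rangle}.
$$
By (A1), the variables $Kp_j$, $w$ and $1/w$ have second moments at most $C$. For a unit vector $u$ and $X=\langle u,x\rangle$, Cauchy--Schwarz gives $\E[wX^2]\leq C$. It also gives $\kappa^{-2}\leq\E[wX^2]\,\E[X^2/w]\leq C\E[wX^2]$. This proves (a).

For $h\geq2$, Cauchy--Schwarz likewise gives
$$
\E|\langle u,\psi\rangle|^h\leq K^{h-1}\E\bigl[K(p_k+p_K)|X|^h\bigr]\leq K^{h-1}(C\sqrt h)^h.
$$
By Bernstein's inequality, $\|\langle u,g-\gamma\rangle\|_{L^q}\leq C(\sqrt{qK/n}+qK/n)$ for $q\geq2$. Expanding $A$ in its eigenbasis and using $\operatorname{tr}A\leq1$ gives the same bound for $((g-\gamma)^\top A(g-\gamma))^{1/2}$. The case $q=2$ bounds $\Sigma$. Markov's inequality with $q\asymp L$ proves the two claims about $g$.

Let $n'=\lfloor n/2\rfloor$ and
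$$
V=\frac1{2nn'}\sum_{i\leq n'}(\psi_{2i}-\psi_{2i-1})(\psi_{2i}-\psi_{2i-1})^\top.
$$
This is unbiased, and each entry of a summand has $h$-th absolute moment at most $K^{2h-1}(Ch)^h$. Bernstein's inequality and a union bound give $\|V-\Sigma\|_{\max}\leq Cn^{-1}(\sqrt{K^3L/n}+K^2L/n)\leq B^2/s$.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lemAudit}}
\begin{proof}
Draw all $r$ indices even for workers that have dropped out. Given the past, $\xi_{\ell uj}$ has mean one, variance at most $2J$ and size at most $2J$. Both $z_\ell$ and $I_{\ell,u-1}$ are determined before $j_{\ell u}$ is drawn. Since $Mr\geq CLJ/\epsilon^2$, Freedman's inequality shows that with the required probability, for all $t$ and $j$,
$$
\Bigl|\frac1{Mr}\sum_{\ell,u}I_{\ell,u-1}\phi_j(z_\ell)(\xi_{\ell uj}-1)\Bigr|\leq\epsilon,\qquad
\beta_j^t\leq\frac1{Mr}\sum_{\ell\text{ Byzantine}}\sum_u\xi_{\ell uj}\leq3\alpha.
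$$
The first inequality implies
\begin{equation}\label{eqY}
\Bigl|Y_j^t-\frac1{Mr}\sum_{\ell,u}I_{\ell,u-1}\phi_j(z_\ell)\Bigr|\leq\epsilon+\beta_j^t.
\end{equation}

The quantity $\sum_jp_j^t\beta_j^t$ is the number of dropouts in batch $t$ divided by $Mr$. It is at most $2\alpha/r$, so $\sum_jw_j^t\beta_j^t\leq4\alpha/r$. Since $e^y\leq1+2y$ on $[0,1]$, each batch multiplies the sum of the unnormalized weights by at most $1+8/(3r)$. Consequently, for every $j$,
$$
\frac1{3\alpha}\sum_t\beta_j^t\leq\log J+\frac{8T}{3r},\qquad\text{and so}\qquad\frac1T\sum_t\beta_j^t\leq\frac{11\alpha}r.
$$

Pool the batches, and let $S$ be the law giving $z_\ell$ a weight proportional to $\sum_uI_{\ell,u-1}$. Since $W^t\geq1-2\alpha\geq1/2$, summing~\eqref{eqY} gives $|\widehat\mu_j-S[\phi_j]|\leq22\alpha/r+2\epsilon$. Honest workers have the largest possible weight. Thus $S=(1-\alpha')\widehat P+\alpha'Q$, where $\alpha'\leq2\alpha$ and $\widehat P$ is the honest empirical law. Hoeffding's inequality gives $|\widehat P[\phi_j]-P[\phi_j]|\leq\epsilon$ for all $j$.
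\end{proof}

\subsubsection*{Proof of Lemma~\ref{lemHyper}}
\begin{proof}
For $s=1$, write $f=f_0+Y$ with $f_0$ constant and $\E Y=0$. The Hessian of $\|\cdot\|^q$ at $z$ has norm at most $q^2\|z\|^{q-2}$. In the Taylor expansion at $f_0$ the linear term has mean zero, so
$$
\E\|f_0+\rho Y\|^q\leq\|f_0\|^q+\frac{q^2|\rho|^2}2(1+|\rho|)^q\,\E\bigl[\|Y\|^2(\|f_0\|^{q-2}+\|Y\|^{q-2})\bigr].
$$
The coefficient of the expectation is below one. Also $\|f_0\|^q+\|f_0\|^{q-2}\E\|Y\|^2\leq(\E\|f\|^2)^{q/2}$. This proves the case $s=1$.

For general $s$, let $F$ be the result of applying the noise operator in the first $s-1$ coordinates. The one-coordinate case gives
$$
\E_s\|T_\rho f\|^q\leq(\E_s\|F\|^2)^{q/2}+\E_s\|\partial_sF\|^q.
$$
Now average over the other coordinates. For the first term, apply the induction hypothesis to $f$, viewed as taking values in the Hilbert space of square-integrable functions of $\omega_s$. This gives the sets $S$ not containing $s$. For the second term, apply it to $\partial_sf$ with $\omega_s$ fixed. This gives the remaining sets.
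\end{proof}

\subsection{Proof of Theorem~\ref{thLower}}

As in \citet{CSU}, the attack makes the messages follow a reference law. The verified attack uses two kinds of Byzantine workers. The first kind holds false data that cancel the signal to first order, in the spirit of moment matching \citep{DKS}. The second kind cancels the remainder by dropping out, while keeping the total dropout rate constant.

\begin{proof}
Put $a=\alpha/60$. In each attack, workers are Byzantine independently with probability at most $3a$. By Markov's inequality the budget $\alpha m$ is exceeded with probability at most $0.05$, and in that case the adversary corrupts nobody.

\medskip\noindent\textbf{Step 1: A family of softmax models.}
For $\|v\|_2\leq1$, let $y=K$ with probability $\pi_0$ and let $y$ be uniform on $[K-1]$ otherwise. Let
$$
x\mid y\sim N(c_yv,I),\qquad c_y=\pi_0-\mathbf 1\{y=K\}.
$$
The log-odds of a class $k<K$ against class $K$ are
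$$
\langle v,x\rangle+\log\frac{1-\pi_0}{(K-1)\pi_0}+\frac{\|v\|_2^2}2(1-2\pi_0).
$$
By continuity we can choose $\pi_0$ so that the constant term vanishes. This choice depends on $v$ only through $\|v\|_2$, and it satisfies $\pi_0\leq2/K$. We obtain a softmax model with $\theta_k^\star=v$ for all $k<K$. Condition (A1) holds with $\kappa=1$, because $c_y$ is centered and has range one.

Take $v\in\{\tau e_1,\tau e_2\}$ with $\tau=a\sqrt{K/n}$. The laws $P_1,P_2$ of a data set have Kullback--Leibler divergence $n\pi_0(1-\pi_0)\tau^2\leq2a^2$, so their total variation distance is at most $a$. Hence there are laws $Q_1,Q_2$ with $(1-a)P_1+aQ_1=(1-a)P_2+aQ_2$, which is the usual two-point construction \citep{CGR}. With these false data only the master's sample distinguishes the two models. Under one of them the error is at least $\tau\sqrt{(K-1)/2}$ with probability at least $(1-a)/2-0.05$. This proves the term $c\alpha K/\sqrt n$. That term dominates when $b>d$, so we assume $b\leq d$ from now on.

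\medskip\noindent\textbf{Step 2: Reduction to signs.}
Form $s$ disjoint blocks of $D=\lfloor d/s\rfloor\geq2$ coordinates. Choose $\omega_i\in[D]$ uniformly and independently for each block $i$. Let $v$ equal $\tau$ at the positions $(i,\omega_i)$ and zero elsewhere, where now
$$
\tau=c\eta\sqrt{K/(nL)}
$$
and $\eta\leq1/8$ is chosen below. Then $\|v\|_2\leq1$, and the law of the labels does not depend on $\omega$.

We generate data sets from signs by a device like the rejection kernels of \citet{BBH}. Given the labels, put $\mathbf c=(c_{y_1},\dots,c_{y_n})$. The feature columns are independent, with law $N_1=N(\tau\mathbf c,I_n)$ on the support of $v$ and $N_0=N(0,I_n)$ elsewhere. Let $R=dN_1/dN_0-1$. Let $\varphi$ be $R\mathbf 1\{|R|\leq\eta/2\}$ minus its $N_0$-mean, so that $|\varphi|\leq\eta$.

Let $Z\in\{\pm1\}^{s\times D}$ have independent entries with mean $\eta$ at the positions $(i,\omega_i)$ and mean zero elsewhere. Draw the labels, and then draw column $(i,j)$ from $(1+Z_{ij}\varphi/\eta)N_0$. Draw columns outside the blocks from $N_0$. This map from $Z$ to a data set does not depend on $\omega$. Columns off the support have law $N_0$ exactly. Columns on the support have law $(1+\varphi)N_0$, whose distance from $N_1$ is at most $(N_0+N_1)(|R|>\eta/2)$.

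A Chernoff bound gives $\|\mathbf c\|_2^2\leq7n/K$ except with probability $e^{-n/K}$. In that case $\log(1+R)$ is Gaussian under both laws, with variance $\varsigma^2\leq7c^2\eta^2/L$ and mean $\pm\varsigma^2/2$. For small $c$, replacing all $m+1$ data sets by generated ones therefore costs at most $0.01$ in total variation. We work with the generated data from now on. The adversary draws the master's sign array $Z^0$ from its conditional law given $\omega$ and the master's sample.

Condition on $Z^0$, the master's sample and the master's coins. The $\omega_i$ remain independent, with weights
$$
\pi_{ij}\propto1+\eta Z^0_{ij},\qquad\pi_{ij}\leq\frac4{3D}\leq\frac23.
$$
Expectations over $\omega$ below use this law $\pi$.

\medskip\noindent\textbf{Step 3: Likelihood ratios of short transcripts.}
Let $U$ denote the uniform law on signs and put $\bar Z_i=\sum_j\pi_{ij}Z_{ij}$. For complex $\zeta$ define
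$$
dP_\omega^\zeta=\prod_{i=1}^s\bigl(1+\eta\bar Z_i+\zeta(Z_{i\omega_i}-\bar Z_i)\bigr)\,dU.
$$
This is a probability law for real $|\zeta|\leq1/8$. The honest law is $P_\omega^\eta$, and $\bar P:=P_\omega^0$ does not depend on $\omega$. We extend these measures to the generated data set and the worker's coins. For an event $F$ with $\bar P(F)>0$, put
$$
\Lambda_F^\zeta(\omega)=\frac{P_\omega^\zeta(F)}{\bar P(F)}=\bar P\Bigl[\prod_i(1+\zeta\chi_{i\omega_i})\Bigm|F\Bigr],\qquad\chi_{ij}=\frac{Z_{ij}-\bar Z_i}{1+\eta\bar Z_i}.
$$
We have $|\chi_{ij}|\leq4$ and $\sum_j\pi_{ij}\chi_{ij}=0$, so $T_\rho\Lambda_F^\zeta=\Lambda_F^{\rho\zeta}$. Write $\Lambda_F^\zeta=1+\sum_{j\geq1}\zeta^j\Lambda_{F,j}$, and set
$$
q=CL,\qquad\zeta_1=\frac1{8\sqrt{q\max\{1,b/D\}}},\qquad\zeta_0=\frac{\zeta_1}{2q}.
$$

\noindent\textbf{Claim.} \emph{Fix a partition with at most $2^b$ cells. Draw a cell $F$ according to $\bar P$, independently of $\omega$. Then}
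\begin{equation}\label{eqLevel}
\bigl(\E_{F,\omega}|\Lambda_{F,j}|^q\bigr)^{1/q}\leq2\zeta_0^{-j}\qquad\text{for all }j\geq1.
\end{equation}

We first bound the second moment. Consider one block, omit its index, and let $f\geq0$ satisfy $\bar P[f]=1$. Define
$$
u(j)=\bar P[f(1+\zeta_1\chi_j)]=1+\zeta_1U[f(Z_j-\bar Z)].
$$
Pinsker's inequality and superadditivity of relative entropy give $\sum_jU[fZ_j]^2\leq2U[f]\operatorname{Ent}_U(f)$. We have $dU/d\bar P\leq8/7$. Hence $U[f]\leq8/7$, and the formula $\operatorname{Ent}_U(f)=\inf_{t>0}U[f\log(f/t)-f+t]$ gives $\operatorname{Ent}_U(f)\leq\frac87\operatorname{Ent}_{\bar P}(f)$. It follows that
$$
\|u\|_{L^2(\pi)}^2\leq1+\frac{4\zeta_1^2}{3D}\sum_jU[fZ_j]^2\leq\exp\Bigl(\frac{4\zeta_1^2}D\operatorname{Ent}_{\bar P}(f)\Bigr).
$$
By Jensen's inequality, $\log\|f\|_{L^p(\bar P)}\geq(1-1/p)\operatorname{Ent}_{\bar P}(f)$. So the positive operator $f\mapsto u$ is a contraction from $L^p$ to $L^2$ when $1-1/p=2\zeta_1^2/D$. Since $p\leq2$, Minkowski's inequality shows that the tensor product over the blocks is also a contraction. Apply it to $f=\mathbb P(F\mid Z)$, which lies in $[0,1]$. This gives
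\begin{equation}\label{eqL2}
\|\Lambda_F^{\zeta_1}\|_{L^2(\pi)}\leq\bar P(F)^{-2\zeta_1^2/D}.
\end{equation}

The factors $1+\zeta_1\chi_{ij}$ are positive and $|\zeta_1\chi_{ij}|\leq1/2$. Therefore $|\partial_S\Lambda_F^{\zeta_1}|\leq2^{-|S|}\E_S\Lambda_F^{\zeta_1}$ pointwise. For complex $|\zeta|\leq\zeta_0$, Lemma~\ref{lemHyper} and~\eqref{eqL2} give
$$
\E_\omega|\Lambda_F^\zeta|^q\leq(1+2^{-q})^s\|\Lambda_F^{\zeta_1}\|_{L^2(\pi)}^q\leq e\,\bar P(F)^{-\vartheta},\qquad\vartheta=\frac{2q\zeta_1^2}D\leq\frac1b.
$$
By concavity, $\sum_F\bar P(F)^{1-\vartheta}\leq2^{b\vartheta}\leq2$. Thus $\Lambda_F^\zeta$ has joint $L^q$ norm at most $2$ on the disc $|\zeta|\leq\zeta_0$. Cauchy's formula for the coefficients proves~\eqref{eqLevel}.

\medskip\noindent\textbf{Step 4: The attacks on one worker.}
Consider one worker facing a deterministic query tree that does not depend on $\omega$. Pad the tree to $r$ rounds with empty queries. Let $F_t$ be the set of data and coins consistent with the first $t$ answers. For each $t$ these sets form a partition with at most $2^b$ cells. Norms and probabilities in this step are taken under $\bar P\otimes\pi$.

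\emph{Verified adversary.} Set $\delta=\zeta_0/(7\sqrt r)$ and $\eta=a\delta/(1-3a)$, and define
$$
X_t=(1-3a)(\Lambda_{F_t}^\eta-1)+a(\Lambda_{F_t}^{-\delta}-1),\qquad X_0=0.
$$
The terms of degree one cancel. For $j\geq2$, the coefficient of $\Lambda_{F_t,j}$ has size at most $2a\delta^j$. By~\eqref{eqLevel},
$$
\|X_t\|_q\leq8a(\delta/\zeta_0)^2\leq\frac a{2er}.
$$
The event $\mathcal G=\{\max_t|X_t|\leq a/(2r)\}$ therefore has probability at least $1-re^{-q}$.

The worker has one of three types.
\begin{itemize}
\item With probability $1-3a$ it is honest.
\item With probability $a$ it draws its data from $P_\omega^{-\delta}$ and always answers.
\item With probability $2a$ it draws its data from $\bar P$ and draws $Y$ uniformly from $[0,2a]$. In round $t$ it computes its answer, and hence $X_t$. It drops out instead of answering if $Y>2a-at/r-X_t$.
\end{itemize}
This rule uses only the queries received so far. The probability that the worker gives the answers $F_t$ is
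$$
\bar P(F_t)(1-2a+X_t+w_t),\qquad w_t=\Bigl(\min_{0\leq u\leq t}(2a-au/r-X_u)\Bigr)_+.
$$
On $\mathcal G$ the sequence $2a-au/r-X_u$ is positive and nonincreasing. There the probability above equals $\bar P(F_t)(1-at/r)$.

Define a \emph{reference worker} that has data from $\bar P$ and, independently, survives round $t$ with probability $1-at/r$. Its behavior does not depend on $\omega$. The two densities of $F_t$ relative to $\bar P$ agree on $\mathcal G$ and differ by at most $1+|X_t|$ elsewhere. The probability of a dropout at a node is the probability of that node minus the probabilities of its children. Hence the total variation distance between the two workers' transcripts, dropouts included and averaged over $\omega$, is at most
\begin{equation}\label{eqOne}
\sum_{t=1}^r\E\bigl[(1+|X_t|)\mathbf 1_{\mathcal G^c}\bigr]\leq2r^{3/2}e^{-q/2}\leq\frac1{100m}.
\end{equation}

\emph{Unrestricted adversary.} Set $\eta=a\zeta_0/12$ and $X_t=(1-a)(\Lambda_{F_t}^\eta-1)$. Now~\eqref{eqLevel} gives $\|X_t\|_q\leq a/e$. The reference worker has data from $\bar P$ and never drops out. Consider the signed measure $\nu=\bar P-(1-a)P_\omega^\eta$, which has total mass $a$ and satisfies $\nu(F_t)=\bar P(F_t)(a-X_t)$.

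With probability $a$ the worker is Byzantine. It then moves from each node to a child $F$ with probability proportional to $\nu(F)_+$, and moves arbitrarily if all these numbers vanish. Applied to $\nu$ at level $t-1$, this transition produces $\nu$ at level $t$ up to an $\ell_1$ error of $2\sum_{F_t}\nu(F_t)_-$. Transitions contract the $\ell_1$ norm. The average distance from the reference worker is thus at most $\sum_t\E(X_t-a)_+\leq re^{-q}$, which again is at most $1/(100m)$.

\medskip\noindent\textbf{Step 5: All workers.}
Let every worker follow the chosen rule independently. Given $\omega$, the probability of a full transcript is a product $\prod_\ell p_{\ell,\omega}$. Here $p_{\ell,\omega}$ is the probability that worker $\ell$ responds as recorded to its recorded queries. With reference workers the probability is $\prod_\ell p_\ell^0$. Write $\E_0$ for expectation in the reference execution. The total variation distance between the two executions is
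$$
\E_0\Bigl(1-\prod_\ell\frac{p_{\ell,\omega}}{p_\ell^0}\Bigr)_+\leq\sum_\ell\E_0\Bigl(1-\frac{p_{\ell,\omega}}{p_\ell^0}\Bigr)_+.
$$
In the $\ell$-th term, condition on the data and coins of the other reference workers. Worker $\ell$ then faces a deterministic tree that does not depend on $\omega$, and the term becomes the one-worker distance of Step 4. Averaged over $\omega$, the sum is at most $0.01$.

\medskip\noindent\textbf{Step 6: Estimation error.}
Let $\widehat v$ be the average of the columns of $\widehat\Theta$, so that $\|\widehat\Theta-\Theta^\star\|_F^2\geq(K-1)\|\widehat v-v\|_2^2$. Guess each $\omega_i$ by the largest entry of $\widehat v$ in block $i$. Each wrong guess contributes at least $\tau^2/2$ to $\|\widehat v-v\|_2^2$.

In the reference execution, under our conditioning, the output is independent of $\omega$. Each guess is therefore wrong with probability at least $1/3$. Consequently at least $s/6$ guesses are wrong with probability at least $1/5$. After subtracting the losses $0.05$, $0.01$ and $0.01$, the real execution satisfies
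$$
\|\widehat\Theta-\Theta^\star\|_F\geq\tau\sqrt{(K-1)s/12}\geq c\eta K\sqrt{s/(nL)}
$$
with probability at least $0.13$ for some $\omega$. Finally, $\zeta_0\sqrt s\geq cL^{-3/2}\sqrt{\min\{s,d/b\}}$. Substituting the two values of $\eta$ from Step 4 proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thCrypto}}

We use Kilian's succinct argument of knowledge \citep{Kilian,BarakG,CDGSY} in the following form. Under (C1), every NP relation has a constant-round argument with polynomial-time parties and perfect completeness. On instances of size polynomial in $\lambda$, its communication is bounded by a fixed polynomial in $\lambda$. For every inverse polynomial $\epsilon_0$ there is a polynomial-time extractor with the following property for large $\lambda$. Given a polynomial-size prover that is accepted with probability at least $\epsilon_0$, it outputs a witness with probability at least $1-\epsilon_0$. Using such arguments to enforce honest behavior at low communication cost is an idea of \citet{NN}.

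\begin{proof}
The pilot estimates need no verification, so we only have to implement the audits. We may assume $r\leq s$. The master handles one worker at a time.

\medskip\noindent\textbf{Step 1: Binding.}
The master sends a fresh hash function $\mathsf h$, the current class and iterate, and the description of $\mathcal Z_h$. The worker sends a value $\mathsf c$ and proves knowledge of $z\in\mathcal Z_h$ with $\mathsf h(z)=\mathsf c$. With each later answer, it proves knowledge of a preimage of $\mathsf c$ that yields this answer. A rejected proof counts as a dropout, and a rejected initial proof counts as a dropout at the first query.

For the analysis, run the extractor on a copy of the adversary's state at the start of each argument. This does not alter the real execution. Let $z_\ell$ be the witness extracted from the initial argument, or a fixed point of $\mathcal Z_h$ if extraction fails. It is determined before any index is drawn for this worker.

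Suppose an accepted answer disagrees with $z_\ell$. Then either an accepted argument had a failed extraction, or two extracted witnesses form a collision for $\mathsf h$. The first event has probability at most $\epsilon_0$ per argument. The second has negligible probability, because one worker's session together with the extractors is a polynomial-size circuit, with the earlier state as advice. Take $\epsilon_0=1/(100m(r+1))$. Except with probability $0.01+o(1)$, every accepted answer is the correct answer for $z_\ell$. Lemma~\ref{lemAudit} and the proof of Theorem~\ref{thUpper} now apply. Each query costs $O(1)$ messages and a fixed polynomial in $\lambda$ bits, which proves (i).

\medskip\noindent\textbf{Step 2: Hiding.}
For (ii), replace each audit by a single batch of $M=\lceil CLJ/\epsilon^2\rceil$ workers. After a worker's initial argument, the master draws $j_\ell$ uniformly from $[J]$ and sends a fresh PIR query for this index. The worker returns the PIR answer for the database $(\phi_j(z))_{j\in[J]}$ and proves it correct as in Step 1. Let $I_\ell$ indicate that both arguments are accepted. Outside the exceptional event of Step 1 and a negligible decoding failure, the master learns $\phi_{j_\ell}(z_\ell)$ whenever $I_\ell=1$. It outputs
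$$
\widehat\mu_j=\frac{J\sum_\ell I_\ell\mathbf 1\{j_\ell=j\}\phi_j(z_\ell)}{\sum_\ell I_\ell},
$$
truncated to $[-1,1]$.

Let $a_\ell(j)$ be the probability that $I_\ell=1$, given the past before the query and given $j_\ell=j$. Checking the argument does not use the PIR secret. The adversary and the verifier together therefore form a polynomial-size distinguisher for PIR queries. By (C2), $|a_\ell(j)-a_\ell(1)|$ is negligible. This holds uniformly in $j$ and in the past, since both can be given as advice.

Divide the numerator and denominator of $\widehat\mu_j$ by $M$. By Freedman's inequality, except with probability $e^{-10L}$, they are within $\epsilon$ of
$$
\frac1M\sum_\ell a_\ell(1)\phi_j(z_\ell)\qquad\text{and}\qquad\frac1M\sum_\ell a_\ell(1),
$$
for all $j$. The weights $a_\ell(1)$ do not depend on $j$, and they equal one for honest workers. The last paragraph of the proof of Lemma~\ref{lemAudit} now gives the conclusion of that lemma with error $C\epsilon$ and no term $\alpha/r$. The proof of Theorem~\ref{thUpper} then applies with $\bar\epsilon=\alpha/s$, which proves (ii).
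\end{proof}

\end{document}
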